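# Length and Curvature in Jump-Preserving Surface Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu (2009) reconstructs a jump surface by splitting each circular window in two, keeping the local plane with the smaller residual mean square, and smoothing the result a second time. We ask where this procedure puts the jump, and whether the second step inherits or corrects the errors of the first. We consider an $n\times n$ grid, i.i.d. sub-Gaussian errors, and a fixed piecewise smooth surface. Its jumps are nonzero and lie on smooth closed curves whose slope is irrational almost everywhere. For any fixed number of steps, with bandwidths $h_j$ in a wide polynomial range, the curve is displaced by a multiple of its curvature times $\sum h_j^2$, plus an asymptotically normal term of order at most $1/n$. This gives the leading term of the risk near the curve, with its constant. With normal errors, one step loses at least a constant times $\sigma^2/n$ per unit *length* of the curve, however small the fixed jump. A suitably wider second step removes this loss. The mean squared error is then of exact order $1/n$, and its leading term depends on the surface only through the *total absolute curvature* of the curve, weighted by the squared jump.

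**Key Words:** Bandwidth selection; Curvature; Edge localization; Jump regression; Local linear kernel estimation; One-sided estimators; Threshold dynamics.

## 1 Introduction

A local smoother that averages across a jump blurs it. An old remedy is to compute several one-sided fits at each point and to favour the one that fits best. This idea appears in Nagao and Matsuyama (1979), McDonald and Owen (1986), Hall and Titterington (1992), and Gijbels *et al.* (2006). Qiu (2009) gave a two-step version for surfaces. The first step chooses between two half-disc fits by their weighted residual mean squares (WRMS). The second step is applied to the fitted values, and may also choose the whole disc. The first step is meant to preserve jumps and the second to remove the remaining noise.

Qiu's theory concerns points whose distance from the jump location curves (JLCs) is at least a fixed fraction of the bandwidth. For the two-step estimator it concerns points farther away than the sum of the bandwidths. It does not say where, inside this band, the fitted surface jumps. That matters, because a design point assigned to the wrong side contributes the whole squared jump to the loss. Moreover, the second step never sees the original data, so it might be expected to retain every such mistake.

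The closest risk analyses concern other filters and give orders of magnitude. On an $n\times n$ grid, Arias-Castro and Donoho (2009) obtain the worst-case rate $n^{-2/3}$ for linear and median filters, and $n^{-6/7}$ for a narrow median filter followed by a wide one. The benefit of using two scales in this order is their idea. Maleki *et al.* (2012) and Arias-Castro *et al.* (2012) obtain the rate $n^{-1}$, up to logarithmic factors, for non-local means.

A separate literature shows that a local majority vote moves a curve by its curvature (Merriman *et al.* (1992), Ishii *et al.* (1999)). Misiats and Yip (2016) study noiseless voting on a lattice when the displacement is comparable to the grid spacing, and find pinning at rational slopes. Hall and Raimondo (1997) show the importance of irrational slopes for locating lines from gridded data. Our curvature term has the classical form. What has to be shown is that WRMS selection is such a vote, and how its errors pass from step to step.

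The goal of this paper is to find the position of the reconstructed jump and the exact leading term of the resulting risk. We assume smooth closed JLCs with almost everywhere irrational slope, nonvanishing jumps, sub-Gaussian errors and condition (A4) below on the bandwidths. Each step then adds a displacement proportional to curvature. Only the first step adds a random displacement, and later steps average it along the curve. Thus the second step does correct the first. With normal errors and suitable bandwidths, it replaces a cost proportional to length by one determined by total curvature. To our knowledge, no exact risk expansion at a JLC was available for estimators of this type.

Section 2 describes the procedure, and Section 3 states the results. Section 4 compares them with Qiu's simulations. Proofs are in Section 5, and Section 6 gives some remarks.

## 2 The Reconstruction Procedure

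Let $x,y$ denote design points of the form $(i/n,j/n)$ in the unit square. We observe
$$z_x=f(x)+\varepsilon_x .\tag{1}$$

One *step* with bandwidth $h$ transforms an array $(Y_y)$ as follows. At a point $x$, put $w_y=(y-x)/h$, $K_y=K(w_y)$ and $M=\{y:|w_y|<1\}$. For $B\subset M$ write
$$\langle\phi\rangle_B=\sum_{y\in B}K_y\phi_y\Big/\sum_{y\in B}K_y,\qquad e_B=\min_{a\in\mathbb R,\ c\in\mathbb R^2}\big\langle (Y-a-c\cdot w)^2\big\rangle_B .\tag{2}$$
Let $\hat a_B$ be the minimizing intercept, and let $G$ be the minimizing slope when $B=M$.

For a unit vector $g$, let $M(g)$ consist of $x$ and the points of $M$ whose direction from $x$ makes an angle in $(-\pi/2,\pi/2]$ with $g$. The two *halves* are $M(\pm G/|G|)$, with a fixed direction used if $G=0$. The step returns $\hat a_B$, where $B$ is chosen by one of two rules.

* **Rule I.** Choose the half with the smaller WRMS $e_B$.
* **Rule II.** Choose $M$ if $e_M/2$ is at most the WRMS of each half. Otherwise use Rule I.

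These are procedures (6) and (7) of Qiu (2009). We have fixed a convention for points on the dividing line, and we resolve an exact tie in favour of $M(G/|G|)$ instead of averaging.

Fix $m\ge1$ and let $z^{(0)}=z$. Obtain $z^{(j)}$ from $z^{(j-1)}$ by a step with bandwidth $h_j$, using Rule I for $j=1$ and either rule afterwards. The estimator is $\hat f=z^{(m)}$. Qiu's two-step estimator has $m=2$ and uses Rule II in the second step.

The following intuition is made rigorous in Section 5. Near a jump of size $d$, the WRMS of a half is inflated by about $d^2$ times its share of points from the other side. The difference between the two shares is the margin of a weighted majority vote, whatever the direction of the dividing line. At distance $t$ from a straight JLC this margin is of order $t/h$. The two halves use different observations, so their WRMS values also differ by noise of order $1/(nh)$. The choice is therefore uncertain when $|t|$ is of order $1/(nd^2)$, whatever the bandwidth. Each wrong choice costs $d^2$, so the jump size cancels from the risk as well.

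## 3 Statistical Properties of the Fitted Surfaces Near the Jumps

Put $H=\sum_jh_j$, $h_*=\min_jh_j$ and $\omega=n^{-1}+H^2$. We assume the following throughout.

**(A1)** $f=f_+$ on an open set $\Omega$ and $f=f_-$ elsewhere, where $f_\pm\in C^2([0,1]^2)$ do not depend on $n$. The boundary $J$ of $\Omega$ is a nonempty finite union of disjoint simple closed $C^2$ curves in $(0,1)^2$, with $\Omega$ on one side of each. The jump $d=f_+-f_-$ does not vanish on $J$. Almost every point of $J$, in arc length, is *regular*, meaning that its tangent has irrational slope.

**(A2)** $K$ is an isotropic Lipschitz density on $\mathbb R^2$ that is positive exactly on the open unit disc.

**(A3)** The errors are i.i.d. and sub-Gaussian with mean $0$ and variance $\sigma^2>0$. We write $\tau^2=\mathrm{Var}(\varepsilon_x^2)$.

**(A4)** $\omega H\le n^{-\epsilon}h_*^2$ for some $\epsilon>0$ and all large $n$.

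The slope condition holds whenever the curvature is nonzero almost everywhere, and so for all analytic curves. For any $c>0$, condition (A4) allows bandwidths of a common order between $n^{-1+c}$ and $n^{-c}$. It also allows arbitrary bandwidths between $n^{-3/4+c}$ and a constant times $n^{-1/2}$.

Let $t(x)$ be the signed distance from $x$ to $J$, positive in $\Omega$. Near $J$, let $s(x)$ be the nearest point of $J$, identified with its arc-length coordinate, and let $\nu=\nabla t$. Let $\kappa$ be the curvature, positive where $\Omega$ is convex. Put $\chi=1$ on $\Omega$ and $\chi=-1$ elsewhere.

The kernel enters through
$$k_0=\int K(0,v)\,dv,\qquad q(v)=\frac{K(0,v)}{k_0},\qquad \alpha=\frac12\int v^2q(v)\,dv,$$
and $\Gamma(v)=\iint K(u,u')K(u,u'+v)\,du\,du'$, with $R=\Gamma(0)$. Let $W=\sum_{j\ge2}(h_j/h_1)U_j$, where the $U_j$ are independent with density $q$, and let $W'$ be an independent copy of $W$. Define
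$$\beta_n^2=k_0^{-2}\,E\,\Gamma(W-W').\tag{3}$$
For $m=1$ we have $\beta_n=\beta:=\sqrt R/k_0$. For $m\geq 2$ we have $\beta_n<\beta$ and $\beta_n^2=O(h_1/h_2)$, because $\Gamma$ is maximal only at $0$ and vanishes outside $[-2,2]$.

Finally, for $s\in J$ define
$$\xi_1(s)=\frac1{k_0n^2h_1}\sum_yK\Big(\frac{t(y)}{h_1},\frac{s(y)-s}{h_1}\Big)\chi(y)(\varepsilon_y^2-\sigma^2),\qquad \xi_j(s)=\int q(v)\,\xi_{j-1}(s+h_jv)\,dv,\tag{4}$$
where the sum is over design points near $s$. Put
$$X_j(s)=\alpha\kappa(s)\sum_{i\le j}h_i^2+\frac{\xi_j(s)}{d(s)^2}.\tag{5}$$
Below, $Z$ is a standard normal variable. The first theorem says that the fitted surface jumps at $t=X_m(s)$.

**Theorem 1** Assume (A1)–(A4). Let $x_n$ be design points converging to a regular point of $J$, with $t(x_n)=O(\omega)$, and put $s_n=s(x_n)$. For each $\zeta>0$, the following two implications hold with probability tending to one:
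$$t(x_n)>X_m(s_n)+\zeta\omega\ \Longrightarrow\ |\hat f(x_n)-f_+(x_n)|<\zeta,$$
$$t(x_n)<X_m(s_n)-\zeta\omega\ \Longrightarrow\ |\hat f(x_n)-f_-(x_n)|<\zeta .$$
Moreover, the Wasserstein-1 distance between the laws of $n\xi_m(s)$ and $\beta_n\tau Z$ tends to zero, uniformly in $s\in J$.

Let MSE denote $n^{-2}\sum_xE(\hat f(x)-f(x))^2$, summed over design points farther than $H$ from the border of the square. Let $\mathcal E_n$ be the part of this sum with $|t(x)|\le H$.

**Theorem 2** Under (A1)–(A4),
$$\mathcal E_n=\int_JE\,\Big|\,\alpha\,d(s)^2\kappa(s)\sum_{j=1}^mh_j^2+\frac{\beta_n\tau}{n}Z\,\Big|\,ds+o(\omega).\tag{6}$$

Write $|J|$ for the length of $J$, and $D=\int_Jd^2|\kappa|\,ds$, which is positive.

**Corollary 1** Assume (A1)–(A4). If $m=1$, then for every admissible bandwidth sequence
$$\liminf_n\,n\,\mathcal E_n\ \ge\ \sqrt{2/\pi}\;\beta\,\tau\,|J|.\tag{7}$$
If $m=2$ and $h_2/h_1\to\infty$, then
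$$\mathcal E_n=\alpha Dh_2^2+o(n^{-1}+h_2^2).\tag{8}$$

The bound (7) involves neither the bandwidth nor the jump size. For normal errors and the kernel $K(w)=(2/\pi)(1-|w|^2)_+$, it equals $(\sqrt3/2)\sigma^2|J|$. In (8) this term has disappeared.

The curvature term in (6) is symmetric in the bandwidths, but the noise term is not. If $K$ is radially nonincreasing, then $\Gamma$ is nonincreasing on $[0,\infty)$, so for $m=2$ the constant $\beta_n$ is nonincreasing in $h_2/h_1$. The leading term therefore favours putting the smaller bandwidth first, which is the order Qiu found by simulation.

The next theorem shows that the gain is not lost in the continuity regions.

**Theorem 3** Assume (A1), (A2), (A4) and normal errors.

(i) For every fixed $m$,
$$\liminf_n\,n\,\mathrm{MSE}\ge2\sigma\{\alpha D/(\pi m)\}^{1/2}.\tag{9}$$
Furthermore, $\mathrm{MSE}=O(1/n)$ requires $H\asymp n^{-1/2}$, and it holds if every $h_j\asymp n^{-1/2}$.

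(ii) Consider Qiu's two-step estimator with $h_1=n^{-b}$, $1/2<b<3/4$, and $h_2=\lambda n^{-1/2}$, where $\lambda=\lambda_n$ stays in a compact subset of $(0,\infty)$. Then
$$n\,\mathrm{MSE}=\frac{R\gamma_n\sigma^2}{\lambda^2}+\alpha D\lambda^2+o(1).\tag{10}$$
Here $\gamma_n$ depends only on $K$ and $nh_1$, and $1\le\gamma_n\le C_K$ for a constant $C_K$.

The best $\lambda$ in (10) gives $n\,\mathrm{MSE}=2\sigma(\alpha R\gamma_nD)^{1/2}+o(1)$. For a convex object with constant jump, $D=2\pi d^2$. To first order, *all convex objects satisfying (A1) with the same constant jump then have the same risk, whatever their size and shape*. Comparing with (7), the advantage of two steps over one is at least a constant times $\sigma|J|/\sqrt D$. This factor is arbitrarily large for faint jumps.

Qiu's theorems assume $\log^2n/(nh^3)=O(1)$. For comparable bandwidths satisfying both this condition and (A4), formula (6) gives $\mathcal E_n\ge c\,n^{-2/3}\log^{4/3}n$. That is worse than a well-tuned linear filter. The bandwidths of order $n^{-1/2}$ that give the rate $1/n$ lie outside the range of the earlier theory.

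## 4 Numerical Comparison

We ran no new simulations, but Table 2 of Qiu (2009) allows a check. Its first example has $n=100$ and a unit jump on a circle of radius $1/4$. It reports the MSE and the mean squared error $\mathrm{MSE}_{\rm loc}$ in the band $|t|\le H$, whose area is $\pi H$. Subtracting the level of error outside the band gives the excess
$$\frac{\pi H}{1-\pi H}\,(\mathrm{MSE}_{\rm loc}-\mathrm{MSE}),$$
which we compare with the leading term of (6).

The kernel and error law of that example are not reported. We take normal errors and $K(w)=(2/\pi)(1-|w|^2)_+$, so that $\alpha=1/10$ and $\beta=\sqrt{3\pi}/4$. No constant is fitted. For two steps we give the range corresponding to $0\le\beta_n\le\beta$.

**Table 1:** Excess risk near the JLC, multiplied by $n$.

| Steps | $\sigma$ | Bandwidths | From Qiu's table | From (6) |
|---|---|---|---|---|
| 1 | 0.2 | 0.07 | 0.28 | 0.31 |
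| 1 | 0.5 | 0.11 | 0.77 | 0.77 |
| 1 | 0.8 | 0.14 | 1.34 | 1.37 |
| 2 | 0.2 | 0.03, 0.06 | 0.42 | 0.28 |
| 2 | 0.5 | 0.05, 0.08 | 0.80 | 0.56–0.60 |
| 2 | 0.8 | 0.06, 0.10 | 1.21 | 0.85–1.12 |

Agreement is close for one step. For two steps the formula is too low by up to a third. There the first window has a radius of only three to six grid spacings.

Qiu's Table 1 is also consistent with an optimal MSE proportional to $\sigma/n$. At $n=500$ it gives $n\,\mathrm{MSE}/\sigma=2.0,\ 1.9,\ 1.9$ for the three noise levels.

## 5 Technical Details

Constants $c,C>0$ do not depend on $n$ or on the design point, and $n$ is large. We write $\tilde O(a)$ for a quantity bounded by $Ca\log^Cn$. We write $o_1(a)$ for a random variable whose $L^1$ norm is $o(a)$. Put $\delta=\omega/h_*$. By (A4),
$$\max\Big\{h_j,\frac1{nh_j},\frac{\omega}{h_j}\Big\}\le\delta\le n^{-\epsilon},\qquad\delta^2\le n^{-\epsilon}\omega/H.\tag{11}$$

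We use two elementary counting facts. First, for a fixed polynomial $\phi$ and uniformly over convex sets $Q$,
$$(nh)^{-2}\sum_{w_y\in Q}K_y\phi(w_y)=\int_QK\phi+O(1/(nh)).$$
Second, a box near $J$ with sides $l_1,l_2\ge1/n$ in the coordinates $(s,t)$ contains $O(n^2l_1l_2)$ design points.

Let $B$ be $M$ or any $M(g)$. By the first fact, the Gram matrices of the monomials of degree at most two under $\langle\cdot\rangle_B$ are uniformly positive definite. In particular, the weighted projection $P_B$ onto affine functions satisfies
$$\sup_{|w|\le1}|P_B\phi|\le C\big|\langle\phi\cdot(1,w)\rangle_B\big|\le C\langle|\phi|\rangle_B.\tag{12}$$
By central symmetry, all sets $M(g)$ have the same total weight $S=\frac12\sum_MK_y+O(1)\sim n^2h^2/2$.

We give five propositions and then prove the theorems.

**Proposition 1** For any $A\subset M$, let $p_B=\langle1_A\rangle_B$, $\bar p_B=\min(p_B,1-p_B)$ and $\psi=\langle(1_A-P_B1_A)^2\rangle_B$. Then $c\bar p_B\le\psi\le\bar p_B$.

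**Proof.** Taking complements if necessary, assume $p=p_B\le1/2$. Let $L=P_B1_A$. By (12), $|L|\le Cp$, so $\psi=p-\langle L^2\rangle_B$ lies between $p-Cp^2$ and $p$. This settles the case of small $p$.

For the remaining $p$, use the identity $L(1-L)=(L-1_A)(1-L-1_A)$, which gives $\langle L^2(1-L)^2\rangle_B\le C\psi$. The coefficients of the quadratic $L(1-L)$ are therefore $O(\sqrt\psi)$, and so $|\nabla L|^2\le C\sqrt\psi$. Consequently
$$p(1-p)=\psi+\langle(L-p)^2\rangle_B\le C\sqrt\psi .$$
Thus $\psi\ge cp^2$, which suffices when $p$ is bounded below. ∎

**Proposition 2** Let $I_n$ be arcs shrinking to a regular point, with $n|I_n|\to\infty$. Let $I_n'$ be intervals shrinking to $0$, with $\liminf n|I_n'|>0$. Then
$$\#\{y:s(y)\in I_n,\ t(y)\in I_n'\}=(1+o(1))\,n^2|I_n||I_n'|.$$

**Proof.** For irrational $\theta$, Weyl's theorem says that the sequence $i\theta+a$ is equidistributed modulo one, uniformly in $a$ (Kuipers and Niederreiter (1974)). Counting column by column, it follows that an $N\times l$ rectangle whose long side has slope $\theta$ contains $Nl(1+o(1))$ integer points. This holds as $N\to\infty$ with $l$ fixed, uniformly over translations.

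Fix small $l,\zeta>0$, and then a large $N$. Approximate the given box from inside and outside by unions of cells with sides $N/n$ and $l/n$ in $(s,t)$. The relative error in $|I_n||I_n'|$ is $O(l)+o(1)$. For large $n$, each cell magnified by $n$ lies between translates of two rectangles with sides $(1\pm\zeta)N$ and $(1\pm\zeta)l$, aligned with the limiting tangent. It therefore contains $Nl(1+O(\zeta))$ design points. Let $l,\zeta\to0$. ∎

**Proposition 3** For $h=h_j$, let $V(x)=(2k_0n^2h)^{-1}\sum_MK_y\chi(y)$.

(a) $V(x)=t(x)+O(\omega+t(x)^2/h)$, uniformly for $|t(x)|\le h$.

(b) If $x=x_n$ converges to a regular point $s_0$ and $t(x)=O(\omega)$, then $V(x)=t(x)-\alpha\kappa(s_0)h^2+o(\omega)$.

**Proof.** We have $t(y)=t(x)+h\,w_y\cdot\nu(x)+O(h^2)$. Replacing $\chi(y)$ by the sign of the linear part changes $O(n^2h\omega)$ terms. Hence
$$V(x)=\frac h{k_0}\int_0^{t(x)/h}\!\!\int K(u,v)\,dv\,du+O(\omega),$$
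which gives (a).

For (b), pass to a subsequence along which $t(x)/\omega$ and $h^2/\omega$ converge. Pair $y$ with $y'=2x-y$, so that
$$\sum_M K_y\chi(y)=\sum_M K_y\{\chi(y)+\chi(y')\}/2 .$$
Since $t(y)+t(y')=O(\omega)$, only points with $t(y)=O(\omega)$ contribute. For these, put $v_y=(s(y)-s(x))/h$. Then $K_y=K(0,v_y)+o(1)$, and Taylor's formula gives
$$t(y)+t(y')=\Lambda(v_y)+o(\omega),\qquad \Lambda(v)=2t(x)-\kappa(s_0)h^2v^2 .$$

So $\{\chi(y)+\chi(y')\}/2$ equals the sign of $\Lambda(v_y)$ if $t(y)$ lies between $0$ and $\Lambda(v_y)$, and is zero otherwise. The only exceptions have $t(y)$ within $o(\omega)$ of an endpoint.

By Proposition 2, the counting measure of the points $(v_y,t(y)/\omega)$, divided by $n^2h\omega$, converges vaguely to Lebesgue measure. The exceptions are therefore negligible, and the sum equals $n^2h\{\int K(0,v)\Lambda(v)\,dv+o(\omega)\}$. This is (b). ∎

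We next fix an event on which the noise is controlled. A *sector* is a set of points of $M$ whose directions lie in an interval, with or without the centre. Let $\mathcal G$ be the event that $\max|\varepsilon_y|\le\log^2n$ and
$$\Big|\sum_BK_y\varepsilon_y(1,w_y)\Big|+\Big|\sum_BK_y(\varepsilon_y^2-\sigma^2)\Big|\le(\#B)^{1/2}\log^2n.\tag{13}$$
Here the bandwidth is $h_1$, the centre is arbitrary, and $B$ ranges over the sectors and their intersections with $\Omega$ and its complement.

There are polynomially many such sets. The Hoeffding and Bernstein inequalities give $P(\mathcal G^c)=O(n^{-k})$ for every $k$; we call such probabilities *negligible*. By (12), $\max|z^{(j)}|\le C\max|z|$, so negligible events do not affect the risks.

The following proposition shows that each step is a vote. In it, $f_{\pm1}$ means $f_\pm$, and $\varsigma_y=1_{M(\nu(x))}(y)-1_{M(-\nu(x))}(y)$.

**Proposition 4** There are a constant $C_0$, a sequence $\zeta_n\to0$ and labels $\chi_j(x)\in\{-1,1\}$, with $\chi_0=\chi$, such that the following hold on $\mathcal G$ for $j=1,\dots,m$.

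(a) $z^{(j)}_x=f_{\chi_j(x)}(x)+\tilde O(\delta)$.

(b) $\chi_j=\chi$ outside the tube $\mathcal T=\{|t|\le\omega\log^{C_0}n\}$.

(c) For $x\in\mathcal T$, $\chi_j(x)$ is the sign of $T_j(x)$ whenever $|T_j(x)|>\zeta_n\omega$. Here, with $h=h_j$,
$$T_j(x)=\frac1{2k_0n^2h}\sum_MK_y\chi_{j-1}(y)-\frac{1_{\{j=1\}}}{k_0d(x)^2n^2h}\sum_MK_y\varsigma_y(\varepsilon_y^2-\sigma^2).\tag{14}$$

**Proof.** We use induction on $j$, allowing the powers of $\log n$ to grow at each of the finitely many steps. The input is $Y_y=f_{\chi_{j-1}(y)}(y)+\eta_y$, where $\eta=\varepsilon$ if $j=1$ and $\eta=\tilde O(\delta)$ otherwise. In both cases
$$\langle\eta\cdot(1,w)\rangle_B=\tilde O(\delta),\qquad\langle\eta^2\rangle_B=\sigma_j^2+\tilde O(\delta),$$
where $\sigma_1^2=\sigma^2$ and $\sigma_j^2=0$ for $j\ge2$.

If $|t(x)|>2h$, all labels in $M$ equal $\chi(x)$, and (a) holds with $\chi_j(x)=\chi(x)$. Otherwise assume by symmetry that $r=t(x)/h\in[0,2]$ and $\chi(x)=1$. Write $d=d(x)$, $\nu=\nu(x)$ and $A=\{y\in M:\chi_{j-1}(y)=-1\}$.

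*Step 1: the fits.* With $L_+$ the tangent plane of $f_+$ at $x$,
$$Y=L_+-d\,1_A+\eta+\vartheta,\qquad|\vartheta|\le Ch1_A+Ch^2.\tag{15}$$
The analogous expansion holds with $f_-$, $-d$ and $A^c$. By (12),
$$|\hat a_B-f_+(x)|\le Cp_B+\tilde O(\delta),\qquad|\hat a_B-f_-(x)|\le C(1-p_B)+\tilde O(\delta).\tag{16}$$

Dropping $\vartheta$ changes $e_B$ by $\tilde O(\delta)$. Also $\langle1_A\eta\rangle_B=\tilde O(\delta)$, by (13) when $j=1$. Expanding the square and applying Proposition 1 gives
$$c\bar p_B-\tilde O(\delta)\le e_B-\sigma_j^2\le C\bar p_B+\tilde O(\delta).\tag{17}$$

*Step 2: one half is almost pure.* The set $A$ differs from $A_0=\{w\cdot\nu<-r\}$ only where $t(y)=\tilde O(\omega)$. There are $\tilde O(\delta n^2h^2)$ such points. By lattice symmetry, $G$ is a positive multiple of
$$\langle Yw\rangle_M=d\,\mu(r)\nu+\tilde O(\delta),\qquad\mu(r)=\iint_{u>r}uK(u,v)\,du\,dv .$$
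Let $g=\mathrm{sign}(d)\,G/|G|$ and $M^\pm=M(\pm g)$. Then $\mu(r)|g-\nu|=\tilde O(\delta)$. There are three cases.

* If $r\le1/2$, then $\mu(r)\ge c$. Hence $M^+\cap A_0$ lies in a sector of angle $\tilde O(\delta)$.
* If $r>1/2$ and $|g-\nu|\le1/2$, then $M^+\cap A_0$ is empty.
* If $r>1/2$ and $|g-\nu|>1/2$, then $\mu(r)=\tilde O(\delta)$. Hence $p_M\le2\mu(r)+\tilde O(\delta)=\tilde O(\delta)$.

In every case $p_{M^+}=\tilde O(\delta)$.

By (17), the smaller WRMS of the two halves is at most $\sigma_j^2+\tilde O(\delta)$. Hence the selected set $B$ has $\bar p_B=\tilde O(\delta)$. This includes the case $B=M$, since Rule II is used only when $\sigma_j^2=0$. Define $\chi_j(x)$ to be the majority label of $B$. Then (16) proves (a).

We also have
$$p_M=\iint_{u>r}K+\tilde O(\delta)\le\tfrac12-c\min(r,1)+\tilde O(\delta).$$
If $\chi_j(x)=-1$, then $p_M\ge\frac12-\tilde O(\delta)$, and so $r=\tilde O(\delta)$. It remains to treat points with $r=\tilde O(\delta)$. These include the points of any tube of width $\tilde O(\omega)$.

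*Step 3: the comparison.* For such a point $p_M=\frac12+\tilde O(\delta)$, so $M$ is not selected. Moreover $|g-\nu|=\tilde O(\delta)$, and each of $A\cap M^+$ and $A^c\cap M^-$ has $\tilde O(\delta n^2h^2)$ points. Thus $\chi_j(x)=\pm1$ according as $M^\pm$ is selected.

On $M^+$, the projection of $Y-L_+$ is $\tilde O(\delta)$ and $\langle|\vartheta|\rangle_{M^+}=\tilde O(\delta^2)$. The cross term $\langle1_A\eta\rangle_{M^+}$ is $\tilde O(\delta^2)$ if $j\ge2$. If $j=1$, it is $\tilde O(\sqrt\delta/(nh))$ by (13). By (11), both bounds are $o(\omega/h)$. Hence (15) and its analogue give
$$e_{M^+}=d^2\langle1_A\rangle_{M^+}+\langle\eta^2\rangle_{M^+}+o(\omega/h),\qquad e_{M^-}=d^2\langle1_{A^c}\rangle_{M^-}+\langle\eta^2\rangle_{M^-}+o(\omega/h).\tag{18}$$

The two halves partition $M$ apart from the centre. Therefore
$$\sum_{M^-}K_y1_{A^c}-\sum_{M^+}K_y1_A=\sum_MK_y1_{A^c}-S+O(1)=\frac12\sum_MK_y\chi_{j-1}(y)+O(1).\tag{19}$$
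The direction $g$ has dropped out.

For $j\ge2$, the terms $\langle\eta^2\rangle$ in (18) are $\tilde O(\delta^2)=o(\omega/h)$. For $j=1$, the sets $M(\pm g)$ and $M(\pm\nu)$ differ by sectors containing $\tilde O(\delta n^2h^2)$ points. So (13) gives
$$S\{\langle\varepsilon^2\rangle_{M^-}-\langle\varepsilon^2\rangle_{M^+}\}=-\sum_MK_y\varsigma_y(\varepsilon_y^2-\sigma^2)+\tilde O(\sqrt\delta\,nh).$$
Combining these expressions,
$$\frac{S\,(e_{M^-}-e_{M^+})}{k_0d^2n^2h}=T_j(x)+o(\omega),$$
with a remainder that is bounded deterministically and uniformly in $x$. This proves (c).

Finally, Proposition 3(a), (13) and the inductive form of (b) give $T_j(x)=t(x)(1+o(1))+\tilde O(\omega)$. This exceeds $\omega$ once $t(x)>\omega\log^{C}n$ for a large $C$, which proves (b). ∎

Off $\mathcal G$, set $\chi_j=\chi$. Let $\rho=(h_*/n)^{1/2}$, so that $n\rho\to\infty$ and $\rho=o(h_*)$. Define the cell $I(s)=\{y\in\mathcal T:s(y)\in[s,s+\rho)\}$, and put $N_j=(\chi-\chi_j)/2$.

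**Proposition 5** For $j=1,\dots,m$ the following hold.

(a) For every $k$, $P(N_j(x)\ne0)\le C_k(1+|t(x)|/\omega)^{-k}$.

(b) If $s_n$ converges to a regular point, $x_n\in I(s_n)$ and $t(x_n)=O(\omega)$, then $T_j(x_n)=t(x_n)-X_j(s_n)+o_1(\omega)$.

(c) If $s_n$ converges to a regular point, then
$$\frac1{n^2\rho}\sum_{I(s_n)}N_j(y)=X_j(s_n)+o_1(\omega),\qquad\frac1{n^2\rho}\sum_{I(s_n)}|N_j(y)|=|X_j(s_n)|+o_1(\omega).\tag{20}$$

Since the sequences are arbitrary, (b) and (c) hold uniformly over arcs shrinking to a regular point.

**Proof.** We use induction on $j$, with $h=h_j$. Note that $\|X_j(s)\|_{L^2}=O(\omega)$ uniformly in $s$. For $j\ge2$,
$$T_j(x)=V(x)-\frac1{k_0n^2h}\sum_MK_yN_{j-1}(y).\tag{21}$$

(a) It suffices to consider $x\in\mathcal T$, where $V=t+O(\omega)$ by Proposition 3(a). For $j=1$, the noise term in (14) is a sum of independent centred variables, with $L^k$ norm $O(1/n)$. For $j\ge2$, apply Minkowski's inequality and the inductive bound with exponent $2k$. The $L^k$ norm of the last term of (21) is then at most
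$$\frac C{n^2h}\sum_M(1+|t(y)|/\omega)^{-2}=O(\omega).$$
Thus $\|T_j(x)-t(x)\|_{L^k}=O(\omega)$. A wrong label requires $|T_j-t|\ge|t|-\zeta_n\omega$, so Markov's inequality gives (a).

(b) Let $j=1$. The coefficients $K_y\varsigma_y$ in (14) and $K(t(y)/h,(s(y)-s_n)/h)\chi(y)$ in (4) are bounded and supported on $O(n^2h^2)$ points. They differ by $o(1)$, except at $o(n^2h^2)$ points. The noise term subtracted in (14) therefore differs from $\xi_1(s_n)/d(s_n)^2$ by $o(1/n)$ in $L^2$. Now apply Proposition 3(b).

Let $j\ge2$. We use the identity
$$\sum_{y\in\mathcal T}\phi_y=\rho^{-1}\int_J\sum_{y\in I(s)}\phi_y\,ds\tag{22}$$
in (21). Only $|s-s_n|\le2h$ contributes, and on $I(s)$ we have $K_y=K(0,(s-s_n)/h)+o(1)$. By (a), $\sum_{I(s)}E|N_{j-1}|=O(n^2\rho\omega)$. The term subtracted in (21) thus equals
$$\int q(v)\,\frac1{n^2\rho}\sum_{I(s_n+hv)}N_{j-1}(y)\,dv+o_1(\omega)=\int q(v)X_{j-1}(s_n+hv)\,dv+o_1(\omega),$$
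where we used (c) for $j-1$. Proposition 3(b), definitions (4) and (5), and the continuity of $\kappa$ and $d$ now give (b).

(c) Fix a large $U$ and a small $\zeta>0$, and write $X=X_j(s_n)$. By (a), the points with $|t|>U\omega$ contribute $O(\omega/U)$ to the left sides of (20) in $L^1$.

For the other points, (b) and Proposition 4(c) give, uniformly,
$$P\big(\chi_j(y)\ne\mathrm{sign}(t(y)-X),\ |t(y)-X|>\zeta\omega\big)\to0 .$$
By Proposition 2, the number of points of $I(s_n)$ with $t/\omega$ in a subinterval of $[-U,U]$ is $n^2\rho\omega$ times its length, plus $o(n^2\rho\omega)$. By monotonicity this is uniform over subintervals, so it applies to random ones.

Let $X^U$ be $X$ truncated to $[-U\omega,U\omega]$. It follows that the points with $|t|\le U\omega$ contribute $X^U$ and $|X^U|$ to the two sums, with $L^1$ error at most $(C\zeta+o(1))\omega$. Since $E|X-X^U|=O(\omega/U)$, letting $\zeta\to0$ and $U\to\infty$ proves (20). ∎

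**Proof of Theorem 1.** The two implications follow from Propositions 4(a), 4(c) and 5(b).

For the last assertion, note that $\xi_m(s)$ is the average of $\xi_1(s+h_1W)$ over the law of $W$. A Riemann sum in the coordinates $(s,t)$, whose Jacobian is $1+O(h_1)$, gives uniformly
$$n^2\,\mathrm{Cov}(\xi_1(s'),\xi_1(s''))=\tau^2k_0^{-2}\,\Gamma((s'-s'')/h_1)+o(1).$$
Hence $\mathrm{Var}(n\xi_m(s))=\tau^2\beta_n^2+o(1)$.

Also, $n\xi_m(s)$ is a linear combination of the i.i.d. variables $\varepsilon_y^2-\sigma^2$ with coefficients $O(1/(nh_1))$. Take any sequence of points $s$, and a subsequence along which $\beta_n$ converges. Lindeberg's theorem gives a normal limit, possibly degenerate. The second moments are bounded, so the convergence holds in the Wasserstein-1 distance. ∎

**Proof of Theorem 2.** The band $|t|\le H$ contains $O(n^2H)$ design points. By Proposition 4(a) and (11), its correctly labelled points contribute $\tilde O(H\delta^2)=o(\omega)$ to $\mathcal E_n$.

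A wrongly labelled point $y$ has squared error $d(y)^2+o(1)$. By Proposition 5(a), the expected number of such points is $O(n^2\omega)$. So (22) gives
$$\mathcal E_n=\int_Jd(s)^2\,E\Big[\frac1{n^2\rho}\sum_{I(s)}|N_m(y)|\Big]ds+o(\omega).$$
The integrand is $O(\omega)$ uniformly in $s$. At each regular $s$, (20) and Theorem 1 show that it differs from the integrand of (6) by $o(\omega)$. Dominated convergence completes the proof. ∎

**Proof of Corollary 1.** For all real $a,a'$ we have $E|a+a'Z|\ge\max\{|a|,|a'|\sqrt{2/\pi}\}$. So for $m=1$,
$$n\mathcal E_n\ge\max\{\alpha Dnh_1^2,\ \sqrt{2/\pi}\,\beta\tau|J|\}-o(1+nh_1^2).$$
Considering subsequences on which $nh_1^2$ is bounded or tends to infinity gives (7). For (8), use $\beta_n\to0$ in (6). ∎

**Proof of Theorem 3.** Suppose a statistic $\Phi$ of $N$ independent normal observations with variance $\sigma^2$ increases by $a$ whenever $a$ is added to every observation. Then $\Phi$ minus the sample mean is a function of the residuals, and so is independent of the sample mean. Hence
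$$\mathrm{Var}\,\Phi\ge\sigma^2/N.\tag{23}$$

(i) The value $\hat f(x)$ is such a statistic, with $N=(1+o(1))\pi n^2H^2$. Apply (23) outside the band and (6) inside it, and use $\sum h_j^2\ge H^2/m$. This gives
$$\mathrm{MSE}\ge(1-o(1))\Big\{\frac{\sigma^2}{\pi n^2H^2}+\frac{\alpha DH^2}m\Big\}-o(1/n).$$
Both (9) and the necessity of $H\asymp n^{-1/2}$ follow.

For the upper bound, consider a window that does not meet $J$, and order its points by angle. A sum over any half is then a bounded combination of partial sums. Doob's $L^2$ inequality and (12) give
$$\|z^{(1)}_x-f(x)\|_{L^2}\le C\{h_1^2+1/(nh_1)\}.\tag{24}$$
Every fit reproduces planes. So for such a window, (12) also gives
$$|z^{(j)}_x-f(x)|\le Ch_j^2+C\langle|z^{(j-1)}-f|\rangle_M .$$
If all $h_j\asymp n^{-1/2}$, the risk at each point with $|t(x)|>H$ is therefore $O(1/n)$. By (6), $\mathcal E_n=O(1/n)$ as well.

(ii) By (8), $n\mathcal E_n=\alpha D\lambda^2+o(1)$. It remains to find the risk at points with $|t(x)|>H$, and all estimates below are uniform in such $x$.

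For $y$ in the second window $M$, put $F_y=nh_1(z^{(1)}_y-f(y))$. Let $F^0$ be the corresponding stationary field on the infinite grid when $f\equiv0$. Both fields are $\tilde O(1)$ outside a negligible event. In both, values at points more than $2h_1$ apart use disjoint sets of errors.

When $f\equiv0$, the first step has no ties and $G\ne0$ almost surely, so its output is an odd function of the errors. Thus $EF^0_y=0$. By (23) and (24), $c\le E(F_y^0)^2\le C$. Define
$$\sigma^2\gamma_n=(nh_1)^{-2}\sum_{y'}\mathrm{Cov}(F_y^0,F_{y'}^0).$$
By scale equivariance, $\gamma_n$ depends only on $K$ and $nh_1$. The sum has $O(n^2h_1^2)$ nonzero terms, so $\gamma_n\le C_K$. Applying (23) to the average of the first-step output over larger and larger squares gives $\gamma_n\ge1$.

Suppose $|y-y'|\le2h_1$, and subtract the constant $f(y)$ from the data. On the union of the two first-step windows, the mean vector then has Euclidean norm $O(nh_1^2)=O(n^{1-2b})$. The law of these data is therefore within $O(nh_1^2)$, in total variation, of their law when $f\equiv0$. Also $nh_1|f(y)-f(y')|=O(nh_1^2)$. Truncating at a power of $\log n$, we obtain
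$$EF_y=\tilde O(nh_1^2),\qquad\mathrm{Cov}(F_y,F_{y'})=\mathrm{Cov}(F^0_y,F^0_{y'})+o(1).\tag{25}$$

Split the grid into $O(n^2h_1^2)$ sublattices whose spacing just exceeds $2h_1$. On each, the $F_y$ are independent, and $O(h_2^2/h_1^2)$ of them lie in $M$. Apply Hoeffding's inequality to the truncated variables on each sublattice, and take a union bound over the halves. Outside a negligible event, the averages $\langle F^2\rangle_B$ and $\langle F\cdot(1,w)\rangle_B$ are within $\tilde O(h_1/h_2)$ of their means, for $M$ and for every $M(g)$.

On $M$, the surface $f$ differs from a plane by $O(h_2^2)=o(1/(nh_1))$. Hence
$$(nh_1)^2e_B=E(F_y^0)^2+o(1)$$
for all these sets $B$, and Rule II selects $M$. Outside a negligible event, therefore,
$$\hat f(x)-f(x)=O(h_2^2)+(nh_1)^{-1}\langle F\rangle_M .$$

By (25), the last term has mean $\tilde O(h_1)=o(n^{-1/2})$. The weights $K_y$ change by $o(1)$ over distances of at most $2h_1$. So (25) also shows that its variance is
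$$(nh_2)^{-2}\{R\sigma^2\gamma_n+o(1)\}.$$
There are $n^2(1-o(1))$ such points $x$, and $(nh_2)^2=\lambda^2n$. This proves (10). ∎

## 6 Concluding Remarks

Under (A1)–(A4), the steps of the procedure act differently on a JLC. The first places it with a random error of about one grid spacing. Later steps average that error along the curve, while every step moves the curve by its curvature. With normal errors, a narrow step followed by a wide one as in Theorem 3(ii) removes the cost of length. By (9), no fixed number of steps with bandwidths satisfying (A4) improves on the rate $1/n$.

The results concern a fixed surface and the loss at design points. They are not uniform as the jump tends to zero. They exclude corners, crossings and straight pieces of rational slope. Theorem 3 uses normality, and we have bounded $\gamma_n$ without evaluating it. We do not claim minimax optimality: for pixel-averaged images with twice differentiable edges, the minimax rate is $n^{-4/3}$ (see Maleki *et al.* (2012)). It remains open whether a selection rule that cancels the curvature term can bring half-disc fitting to that rate.
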